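# One Direction Suffices: Outlier Scores of Minimal Rank for Robust Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast filters for robust mean estimation apply a sequence of high-entropy quadratic scores, because outliers may lie in many orthogonal directions. We determine the least rank that a quadratic score needs when it is applied only once. For estimating the mean, the answer is one. Sorting the data along a single well-chosen direction, deleting the extremes and averaging the remaining vectors attains the optimal error rate under heavy tails and adversarial corruption. For bounding the covariance of the retained points in all directions, the answer is two. Every local maximum of an explicit logarithmic potential on $\mathbb C^d$ gives such a score, whereas rank one fails already in the plane. For bounded-covariance and isotropic sub-Gaussian inliers we find both kinds of score in polynomial time, and we find a rank-two score for the mean in time $\widetilde O(nd)$.

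## 1 Introduction

This paper answers the following question: *how many directions must an outlier score look at, if it may be used only once?*

We are given $\epsilon$-corrupted samples $X_1,\dots,X_n\in\mathbb R^d$. That is, an adversary has inspected $n$ independent draws from a distribution with mean $\mu$ and replaced at most $\epsilon n$ of them. Dong, Hopkins and Li [DHL19] give $X_i$ the score $(X_i-\bar\mu)^\top U(X_i-\bar\mu)$, where $\bar\mu$ is the empirical mean and the density matrix $U$ is regularized toward high quantum entropy. Their motivation is that the top eigenvector of the empirical covariance may expose only one of $d$ groups of outliers. Their algorithm applies polylogarithmically many scores in succession, each sketched to logarithmic rank. We show that one score, of entropy at most $\log 2$, is enough.

**One direction for the mean.** The classical trimmed mean sorts the data, deletes both ends and averages the rest. We prove that this procedure remains statistically optimal in $\mathbb R^d$, provided the points are sorted along the right direction. The resulting vector agrees, up to the usual trimming error, with the univariate trimmed mean in every other direction.

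**Two directions for the covariance.** A filter also certifies its answer, by leaving a set with small covariance. We prove that there is always a planar scatter plot of the data in which one circle cuts out such a set. No projection to a line can do this in general.

### 1.1 Why should so few directions be enough?

Consider outliers spread over a region of scale $R$. A slab of unit width retains about a $1/R$ fraction of them, and the preimage of a planar unit disc retains about a $1/R^2$ fraction. The survivors still have size $R$. A slab is therefore just strong enough to control first moments, and a disc just strong enough to control second moments.

The difficulty is that one projection must serve all groups of outliers at once. A random projection misses some groups, and moving the projection to expose one group can hide another. We use logarithmic potentials to compare these gains and losses.

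### 1.2 Slab and disc trimming

A *score of rank $q$* is a function $\|Ax-b\|^2$ with $A\in\mathbb R^{q\times d}$. We identify maps to the plane with vectors $v\in\mathbb C^d$, writing $\langle x,v\rangle=\sum_jx_jv_j$.

**Definition 1.1.** For a unit $v\in\mathbb R^d$, let $\mathrm{Slab}_k(v)$ be the set of indices left after deleting the $k$ smallest and $k$ largest values $\langle X_i,v\rangle$. For $v\in\mathbb C^d$, let $\mathrm{Disc}_k(v)$ be the set left after deleting the $k$ points $\langle X_i,v\rangle$ farthest from the coordinatewise median of these $n$ planar points. Ties are broken arbitrarily.

These rules threshold a score of rank one and rank two, respectively. We write $\mu(T)$ and $\mathrm{Cov}(T)$ for the mean and covariance of the uniform distribution on $(X_i)_{i\in T}$.

### 1.3 Related work

**Filters.** Efficient robust mean estimation began with [DKK+16, LRV16], and nearly-linear time algorithms appear in [CDG19, DHL19, DL22]. The streaming algorithm of [DKPP22] exploits the fact that polylogarithmically many vectors describe the output of a filter. We know of no earlier result in which a number of linear functionals independent of $n$ and $d$ suffices. The nonconvex landscapes of [CDGS20, ZJS20, ORT26] have one variable per sample, whereas ours has the projection as its variable. It resembles the projection pursuit index of Friedman and Tukey [FT74].

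**Trimmed means.** The error rate in Theorem 1.2 is due to Lugosi and Mendelson [LM21]; see also Oliveira and Resende [OR23]. Their estimators truncate or trim separately in every direction and then seek a vector consistent with all the answers. Our contribution is that a single direction attains this rate. Oliveira, Rico and Thompson [ORT26], improving on [DKP20], prove that stable reweightings exist at the same rate.

**Sources of the techniques.** Maximizing a sum of logarithms of linear forms is the method behind the plank theorems of Ball [Bal01], Ortega-Moreno [OM21a, OM21b] and Zhao [Zha21]. We adapt it to control the moments of the points that remain inside a slab or disc. Lemma 4.1 uses the classical Bernstein–Walsh argument. Passing to a large subset with bounded second moments goes back to Maurey–Nikishin factorization [Mau74], and averaging a second-order condition over auxiliary dimensions appears in [MMMO17]. Section 5 borrows epochs and sketching from [DHL19] and recentering from [CDG19]. Gaussian rounding of a density matrix is used for robust estimation in [DL22].

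### 1.4 Results and overview

Let $\Sigma\ne0$ be the covariance of the uncorrupted distribution, and let $\nu_p=\sup_{\|u\|=1}(\mathbb E|\langle X-\mu,u\rangle|^p)^{1/p}$. Throughout, $C$ denotes a sufficiently large universal constant.

**Theorem 1.2.** *Suppose $k=\lceil4\epsilon n+C\log(3/\delta)\rceil\le n/8$. There is a unit vector $v\in\mathbb R^d$, chosen from the $\epsilon$-corrupted data and $k$ alone, such that with probability at least $1-\delta$,*
$$\|\mu(\mathrm{Slab}_k(v))-\mu\|=O\left(\sqrt{\frac{\operatorname{tr}\Sigma+\|\Sigma\|\log(3/\delta)}{n}}+\inf_{p\ge2}\nu_p\,\epsilon^{1-1/p}\right).$$

We do not claim an efficient algorithm in this generality, and there is evidence against one [HL19]. In the two settings of [DHL19] we do obtain algorithms. Put $\mathrm{err}=\sqrt\epsilon+\sqrt{d/n}$ if $\Sigma\preceq I$. Put $\mathrm{err}=\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{d/n}$ if $\Sigma=I$ and the distribution is sub-Gaussian with constant variance proxy.

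**Theorem 1.3.** *Let $C/n\le\epsilon\le1/C$. In either setting there is $k=O(\epsilon n)$ such that the following hold with probability at least $0.99$.*

1. *For every local maximum $v\in\mathbb C^d$ of the potential (2) below, the set $T=\mathrm{Disc}_k(v)$ satisfies $\|\mathrm{Cov}(T)\|\le1+O(\mathrm{err}^2/\epsilon)$ and $\|\mu(T)-\mu\|=O(\mathrm{err})$. A vector with these guarantees can be found in polynomial time.*
2. *A unit $v\in\mathbb R^d$ with $\|\mu(\mathrm{Slab}_k(v))-\mu\|=O(\mathrm{err})$ can be found in polynomial time.*
3. *A vector $v\in\mathbb C^d$ with $\|\mu(\mathrm{Disc}_k(v))-\mu\|=O(\mathrm{err})$ can be found in time $\widetilde O(nd)$.*

Running times count real arithmetic operations. "Polynomial" allows a logarithmic dependence on the diameter $\Delta$ of the data. We leave open whether the vectors in parts 1 and 2 can be found in nearly-linear time.

Section 3 uses the logarithmic potential of the unit disc. On average, a perturbation with random phase gains from the points inside the disc and loses nothing on the others. Section 4 uses the potential of an interval. There a random rotation does lose on points outside the slab, but by an amount independent of how far away they are. Section 5 builds a single high-rank score quickly and rounds it to rank two.

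## 2 Minimal-rank scores: results and preliminaries

Norms are Euclidean for vectors and spectral for matrices, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The imaginary unit is $\mathrm i$. We often use the identity
$$\frac1{n^2}\sum_{\substack{i,j\in T\\ i<j}}(X_i-X_j)(X_i-X_j)^\top=\frac{|T|^2}{n^2}\mathrm{Cov}(T).\tag{1}$$

The following is a version of the standard stability condition.

**Definition 2.1.** Let $\epsilon$ be less than a small universal constant, with $\epsilon n$ a positive integer. Let $r\ge1$, $\gamma=\epsilon r^2$ and $Z_i=X_i-\mu$. The data are *$(\epsilon,r)$-good* if $[n]=G\sqcup B$ with $|B|\le\epsilon n$ and

- (G1) $\|\frac1n\sum_{i\in G}Z_i\|\le\epsilon r$;
- (G2) $\|\frac1n\sum_{i\in G}Z_iZ_i^\top-I\|\le\gamma$;
- (G3) $\|\frac1n\sum_{i\in A}Z_iZ_i^\top\|\le\gamma$ for all $A\subseteq G$ with $|A|\le\epsilon n$.

Goodness is preserved when $r$ increases. For good data we always take $k=2\epsilon n$, and algorithms are given $\epsilon$ and $r$.

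### 2.1 Our results

Let $\rho(s)=s$ for $0\le s\le1$ and $\rho(s)=1+\log s$ for $s\ge1$. Put $\phi(z)=\rho(|z|^2)$ and
$$F(v)=\frac1{n^2}\sum_{i<j}\phi(\langle X_i-X_j,v\rangle)-\lambda\|v\|^2,\qquad\lambda=1+101\gamma.\tag{2}$$
Since $\phi$ grows logarithmically, $F$ attains its maximum on $\mathbb C^d$.

**Theorem 2.2.** *For $(\epsilon,r)$-good data and every local maximum $v$ of $F$,*
$$\|\mathrm{Cov}(\mathrm{Disc}_k(v))\|\le1+O(\gamma),\qquad\|\mu(\mathrm{Disc}_k(v))-\mu\|=O(\epsilon r).$$
*Algorithm 1 finds a vector with both guarantees in $O(\epsilon^{-1}n^2\log(2+\Delta))$ expected iterations.*

No score of rank one has the first guarantee.

**Proposition 2.3.** *Suppose $\epsilon n\ge30$ and $4$ divides $(1-\epsilon)n$. There are $(\epsilon,2)$-good data in $\mathbb R^2$ with the following property. If $|T|>3n/4$, and $T$ contains all points of an open slab and no point outside its closure, then $\|\mathrm{Cov}(T)\|\ge\epsilon^2n/800$.*

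The first part of the next theorem assumes nothing about the data.

**Theorem 2.4.** *(a) Let $X_1,\dots,X_n\in\mathbb R^d$ and $1\le k\le n/8$. Let $W$ be the maximum, over unit $u$, of the diameter of $\{\langle X_i,u\rangle:i\in\mathrm{Slab}_k(u)\}$. There is a unit $v\in\mathbb R^d$ such that*
$$\big|\langle\mu(\mathrm{Slab}_k(v))-\mu(\mathrm{Slab}_k(u)),u\rangle\big|\le\frac{11kW}{n}\qquad\text{for every unit }u.$$

*(b) Given $(\epsilon,r)$-good data and a point $c$ with $\|c-\mu\|\le C_0\epsilon r$, Algorithm 2 finds a unit $v$ with $\|\mu(\mathrm{Slab}_k(v))-\mu\|\le(2C_0+115)\epsilon r$. It takes $O(\epsilon n^2\log(2+\Delta))$ expected iterations.*

**Theorem 2.5.** *Given $(\epsilon,r)$-good data, one can find $v\in\mathbb C^d$ in time $nd\cdot\mathrm{polylog}(nd/\delta)$ such that $\|\mu(\mathrm{Disc}_k(v))-\mu\|=O(\epsilon r)$ with probability at least $1-\delta$.*

### 2.2 Consequences of goodness

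The following routine facts are proved in Appendix A.

**Lemma 2.6.** *Suppose the data are $(\epsilon,r)$-good.*

*(a) For every $v\in\mathbb C^d$, at most $k$ indices have $|\langle Z_i,v\rangle|>r\|v\|$. All $i,j\in\mathrm{Disc}_k(v)$ satisfy $|\langle Z_i,v\rangle|\le4r\|v\|$ and $|\langle X_i-X_j,v\rangle|\le5r\|v\|$.*

*(b) If $w\in[0,1]^n$ and $\sum_{G}(1-w_i)\le4\epsilon n$, then $\|\frac1n\sum_Gw_iZ_i\|\le5\epsilon r$ and $\frac1n\sum_Gw_iZ_iZ_i^\top\succeq(1-5\gamma)I$.*

*(c) If $|T|\ge n-k$ and $\|\mathrm{Cov}(T)\|\le1+O(\gamma)$, then $\|\mu(T)-\mu\|=O(\epsilon r)$.*

## 3 A rank-two score that bounds the covariance

### 3.1 Geometric lemmata

**Lemma 3.1.** *For $z\in\mathbb C$, $y\in\mathbb R$ and $\theta$ uniform on $[0,2\pi]$,*
$$\mathbb E\,\phi(z+e^{\mathrm i\theta}y)-\phi(z)\ge\min\{y^2,(1-|z|)_+^2\}.$$

*Proof.* Jensen's formula gives $\mathbb E\log|a+e^{\mathrm i\theta}y|=\log\max\{|a|,|y|\}$. Integrating it in polar coordinates shows that
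$$\phi(z)=1+\frac2\pi\int_{|\zeta|\le1}\log|z-\zeta|\,dA(\zeta).$$
By Jensen's formula again, the left side of the lemma is nondecreasing in $|y|$. For $|y|\le(1-|z|)_+$ it equals $y^2$, because $\phi=|\cdot|^2$ on the unit disc. ∎

**Lemma 3.2 (disc inequality).** *Let $Y_1,\dots,Y_m\in\mathbb R^d$ and $L>0$. At every local maximum $v\in\mathbb C^d$ of $\sum_a\phi(\langle Y_a,v\rangle)-L\|v\|^2$,*
$$\sum_{a:\,|\langle Y_a,v\rangle|<1}Y_aY_a^\top\preceq LI\qquad\text{and}\qquad\sum_a\min\{|\langle Y_a,v\rangle|^2,1\}=L\|v\|^2.$$

*Proof.* Fix a real unit vector $u$, and average the objective over $v+\eta e^{\mathrm i\theta}u$ for small $\eta>0$. The penalty grows by exactly $L\eta^2$. By Lemma 3.1, each term with $|\langle Y_a,v\rangle|<1$ grows by at least $\eta^2\langle Y_a,u\rangle^2$, and no term decreases. Local maximality gives the first claim.

The second claim is stationarity under scaling of $v$, since $\frac d{ds}\phi(sz)|_{s=1}=2\min\{|z|^2,1\}$. ∎

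### 3.2 Algorithm description

**Algorithm 1 (DiscWalk).**

1. Set $v=0$ and $\eta^2=1/(4n^2(\lambda+\gamma))$.
2. Let $T=\mathrm{Disc}_k(v)$. If $(1-2\epsilon)^2\|\mathrm{Cov}(T)\|\le\lambda+\gamma$, return $v$.
3. Let $u$ be a top unit eigenvector of $\mathrm{Cov}(T)$, and draw $\theta$ uniformly. Replace $v$ by the projection of $v+\eta e^{\mathrm i\theta}u$ onto the ball $\{\|v\|\le1/(10r)\}$. Go to step 2.

### 3.3 Correctness of DiscWalk

*Proof of Theorem 2.2.* At most $\epsilon n^2$ pairs meet $B$. By (1) and (G2), the pairs inside $G$ satisfy $n^{-2}\sum|\langle X_i-X_j,v\rangle|^2\le(1+\gamma)\|v\|^2$. Hence, for every $v$,
$$\frac12\frac d{ds}F(sv)\Big|_{s=1}\le\epsilon+(1+\gamma-\lambda)\|v\|^2=\epsilon\,(1-100r^2\|v\|^2).\tag{3}$$

A local maximum therefore has $\|v\|\le1/(10r)$. By Lemma 2.6(a), all pairs in $T=\mathrm{Disc}_k(v)$ then have $|\langle X_i-X_j,v\rangle|\le1/2$. Apply Lemma 3.2 to the pairwise differences, with $L=\lambda n^2$. Together with (1), it gives $(1-2\epsilon)^2\mathrm{Cov}(T)\preceq\lambda I$. Since $\epsilon\le\gamma$, this is the covariance bound. Lemma 2.6(c) gives the bound on the mean.

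The output of Algorithm 1 satisfies both bounds by its stopping rule. If it does not stop, then $y_{ij}=\langle X_i-X_j,u\rangle$ satisfies $\sum y_{ij}^2\ge n^2(\lambda+\gamma)$, where the sum is over pairs in $T$. These pairs again have $|\langle X_i-X_j,v\rangle|\le1/2$. By Lemma 3.1, the random step increases $F$ in expectation by at least
$$\frac1{n^2}\sum\min\{\eta^2y_{ij}^2,\tfrac14\}-\lambda\eta^2\ \ge\ \frac1{4n^2}-\lambda\eta^2=\gamma\eta^2=\Omega(\epsilon/n^2).$$
By (3), the projection does not decrease $F$. Finally, $F(0)=0$ and $F\le O(\log(2+\Delta))$ on the ball. Summing the expected increments bounds the expected number of iterations. ∎

### 3.4 Rank two is necessary

*Proof of Proposition 2.3.* Divide the inliers equally among the four corners $(\pm1,\pm1)$. Space the outliers equally on the circle of radius $R=\epsilon n/10\ge3$ about the origin. These data are $(\epsilon,2)$-good with $\mu=0$.

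Write the slab as $\{a<\langle x,v\rangle<b\}$ with $\|v\|=1$. Since $|T|>3n/4$, its closure contains three corners. Their triangle contains the origin and has minimum width $\sqrt2$. After possibly negating $v$, the slab therefore contains $\{0<\langle x,v\rangle<0.7\}$.

This region meets the circle in an arc of length at least $0.7$, while consecutive outliers are $2\pi/10<0.7$ apart along the circle. So $T$ contains an outlier, as well as at least $n/2$ inliers. By (1), its variance in the direction of that outlier is at least $(R-\sqrt2)^2/(2n)\ge R^2/(8n)=\epsilon^2n/800$. ∎

## 4 A rank-one score for the mean

### 4.1 Geometric lemmata

Let $\omega$ be the arcsine law on $[-1,1]$, and let
$$g(\zeta)=\log2+\int\log|\zeta-a|\,d\omega(a)$$
be the Green function of that interval (see [Ran95]). It satisfies $g(\cosh\xi)=|\operatorname{Re}\xi|$ for $\xi\in\mathbb C$. Thus $g\ge0$, it vanishes on $[-1,1]$, and $g(x)=\operatorname{arccosh}|x|$ for real $|x|\ge1$. For $b>0$, the set $\{g<b\}$ is the open ellipse with real semi-axis $\cosh b$ and imaginary semi-axis $\sinh b$.

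For $s>0$, let $P_s$ be the law on $[0,2\pi]$ with density $\frac1{2\pi}\frac{\sinh s}{\cosh s-\cos\theta}$. This is the Poisson kernel of the unit disc at $e^{-s}$. Put
$$h_s(x)=\operatorname{arcsinh}((1+x)\sinh s)-s\qquad(x\ge0).$$
This function is increasing and concave with $h_s(0)=0$, so it is subadditive. Also $h_s(x)/s\to x$ as $s\to0$.

**Lemma 4.1.** *For real $z,y$ and $\theta\sim P_s$,*
$$\mathbb E\,g(z\cos\theta+y\sin\theta)-g(z)\ \ge\ \begin{cases}-s&\text{if }|z|>1,\\ h_s\big((\sqrt{z^2+y^2}-1)_+\big)&\text{if }|z|\le1.\end{cases}$$

*Proof.* Let $\zeta=z\cosh s+\mathrm iy\sinh s$. For $a\in[-1,1]$, the polynomial $q(\xi)=\frac{z-\mathrm iy}2\xi^2-a\xi+\frac{z+\mathrm iy}2$ satisfies
$$|q(e^{\mathrm i\theta})|=|z\cos\theta+y\sin\theta-a|,\qquad|q(e^{-s})|=e^{-s}|\zeta-a|.$$
Since $\log|q|$ is subharmonic, $\mathbb E\log|q(e^{\mathrm i\theta})|\ge\log|q(e^{-s})|$. The integrands are bounded above, so we may integrate against $\omega$ to get
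$$\mathbb E\,g(z\cos\theta+y\sin\theta)\ge g(\zeta)-s.$$

If $|z|>1$, then $\cosh g(\zeta)\ge|\operatorname{Re}\zeta|\ge|z|$. Hence $g(\zeta)\ge g(z)$, which proves the first case.

Now let $|z|\le1$ and $R=\sqrt{z^2+y^2}$. If $R\le1$, both sides of the lemma vanish. Otherwise define $b$ by $\sinh b=R\sinh s$. Then $\cosh b\le R\cosh s$, so
$$\frac{z^2\cosh^2s}{\cosh^2b}+\frac{y^2\sinh^2s}{\sinh^2b}\ge\frac{z^2+y^2}{R^2}=1.$$
Therefore $g(\zeta)\ge b$, and $b-s=h_s(R-1)$. ∎

Fix $Y_1,\dots,Y_m\in\mathbb R^d$ and $t>0$. For real unit vectors $v,u$, define
$$H(v)=\sum_ag\Big(\frac{\langle Y_a,v\rangle}t\Big),\qquad\mathrm{out}(v)=\#\{a:|\langle Y_a,v\rangle|>t\},$$
$$\mathrm{exc}(v,u)=\sum_{a:\,|\langle Y_a,v\rangle|\le t}\Big(\frac{|\langle Y_a,u\rangle|}t-1\Big)_+.$$
The last quantity measures how far the points inside the slab of $v$ stick out in direction $u$.

**Lemma 4.2 (slab inequality).** *Let $u\ne\pm v$, and let $u'\perp v$ be a unit vector in their span. For $\theta\sim P_s$,*
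$$\mathbb E\,H(v\cos\theta+u'\sin\theta)-H(v)\ge h_s(\mathrm{exc}(v,u))-s\cdot\mathrm{out}(v).\tag{4}$$
*If $v$ maximizes $H$ on the unit sphere, then $\mathrm{exc}(v,u)\le\mathrm{out}(v)$ for every unit $u$.*

*Proof.* Apply Lemma 4.1 with $z=\langle Y_a,v\rangle/t$ and $y=\langle Y_a,u'\rangle/t$, noting that $|\langle Y_a,u\rangle|/t\le\sqrt{z^2+y^2}$. Summing over $a$ and using subadditivity of $h_s$ gives (4).

At a maximizer the left side of (4) is nonpositive. Divide by $s$ and let $s\to0$. In the remaining case $u=\pm v$, we have $\mathrm{exc}(v,u)=0$. ∎

For the rest of this section, the $Y_a$ are the differences $X_i-X_j$ with $i<j$.

**Lemma 4.3.** *Let $k\le n/8$, and let $t>0$ satisfy $t\ge W$. For all unit $v,u$ we have $\mathrm{out}(v)\le2kn$ and*
$$\big|\langle\mu(\mathrm{Slab}_k(v))-\mu(\mathrm{Slab}_k(u)),u\rangle\big|\le\frac t{n-2k}\Big(4k+\frac{2\,\mathrm{exc}(v,u)}n\Big).$$

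*Proof.* Let $T=\mathrm{Slab}_k(v)$, $T'=\mathrm{Slab}_k(u)$ and $y_i=\langle X_i,u\rangle$. Pairs inside $T$ satisfy $|\langle X_i-X_j,v\rangle|\le t$, and there are at most $2kn$ other pairs. This proves the first claim.

The sets $T\setminus T'$ and $T'\setminus T$ have the same size, which is at most $2k$. For every $j\in T\cap T'$, therefore,
$$\Big|\sum_Ty_i-\sum_{T'}y_i\Big|\le\sum_{i\in T\setminus T'}|y_i-y_j|+\sum_{i\in T'\setminus T}|y_i-y_j|\le4kt+\sum_{i\in T\setminus T'}(|y_i-y_j|-t)_+.$$
Average over the at least $n/2$ choices of $j$. The pairs $\{i,j\}$ in the last sum are distinct and lie in $T$, so their total is at most $t\cdot\mathrm{exc}(v,u)$. ∎

*Proof of Theorem 2.4(a).* If $W>0$, take $t=W$ and let $v$ maximize $H$. Lemmas 4.2 and 4.3 bound the discrepancy by $8kW/(n-2k)\le11kW/n$.

If $W=0$, choose $v$ so that distinct data points have distinct projections. Then $\mathrm{Slab}_k(v)$ consists of copies of a single point. Every $\mathrm{Slab}_k(u)$ contains one of these copies, so the discrepancy is zero. ∎

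### 4.2 Algorithm description

**Algorithm 2 (SlabWalk).**

1. Let $v$ be any real unit vector, and set $s=1/(8kn)$.
2. Let $b=\mu(\mathrm{Slab}_k(v))-c$. If $\|b\|\le(C_0+115)\epsilon r$, return $v$.
3. Let $u'\perp v$ be a unit vector in the span of $v$ and $b$. Draw $\theta\sim P_s$ and replace $v$ by $v\cos\theta+u'\sin\theta$. Go to step 2.

### 4.3 Correctness of SlabWalk

*Proof of Theorem 2.4(b).* The error bound follows from the stopping rule, so it remains to count iterations.

By Lemma 2.6(a), $|\langle Z_i,u\rangle|\le r$ for every unit $u$ and every $i\in\mathrm{Slab}_k(u)$. We may thus take $t=2r$. The same bound, together with Lemma 2.6(b), gives
$$|\langle\mu(\mathrm{Slab}_k(u))-\mu,u\rangle|\le\frac{5\epsilon r+\epsilon r}{1-4\epsilon}\le8\epsilon r.$$

Suppose the algorithm does not stop, and put $u=b/\|b\|$. If $\mathrm{exc}(v,u)\le8kn$, the bound in Lemma 4.3 is at most $107\epsilon r$. This would give $\|b\|\le(107+8+C_0)\epsilon r$, a contradiction. So $\mathrm{exc}(v,u)>8kn$, and in particular $u\ne\pm v$.

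By (4), step 3 increases $H$ in expectation by at least $\operatorname{arcsinh}(1)-s-\frac14\ge\frac12$. Since $0\le H\le2kn\log(2+\Delta)$ on the sphere, the iteration bound follows. ∎

## 5 Fast computation of a rank-two score

### 5.1 Weights defined by a single matrix

Assume for now that the data are $(\epsilon,r)$-good and that we know a point $c$ with $\|c-\mu\|\le\sqrt\gamma$. Put $Y_i=X_i-c$. For $U\succeq0$, define
$$\tau_i=Y_i^\top UY_i,\qquad w_i=\rho'(\tau_i)=\min\{1,1/\tau_i\},$$
$$M_B(U)=\frac1n\sum_{i\in B}w_iY_iY_i^\top,\qquad N(U)=\frac1n\sum_{i=1}^nw_iY_iY_i^\top-(1-6\gamma)I.$$
The matrix $N(U)$ decreases in the positive semidefinite order as $U$ increases.

Expanding $Y_i=Z_i+(\mu-c)$ shows that (G2) and (G3) hold for the $Y_i$, with $3\gamma$ in place of $\gamma$. Suppose $\operatorname{tr}U\le1/(3r^2)$. Then fewer than $\epsilon n$ inliers have $w_i<1$, since any set $A$ of $\epsilon n$ inliers has $\frac1n\sum_A\tau_i\le3\gamma\operatorname{tr}U\le\epsilon$. The weighted second moment of the inliers thus lies between $(1-6\gamma)I$ and $(1+3\gamma)I$, and so
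$$0\preceq M_B(U)\preceq N(U)\preceq M_B(U)+9\gamma I.\tag{5}$$

**Lemma 5.1.** *With probability at least $1-\delta$, Algorithm 3 below returns $U\succeq0$ with $\operatorname{tr}U\le1/(3r^2)$ and $\|M_B(U)\|=O(\gamma)$. It runs in time $nd\cdot\mathrm{polylog}(nd/\delta)$. Its output has the form $aI+VV^\top$, where $V$ has $\mathrm{polylog}(nd/\delta)$ columns.*

*Proof of Theorem 2.5 given Lemma 5.1.*

*Finding a center.* Let $U$ be as in the lemma, and let $\mu_w=\sum w_iX_i/\sum w_i$. By Cauchy–Schwarz,
$$\Big\|\frac1n\sum_Bw_iZ_i\Big\|\le\sqrt{\epsilon\|M_B(U)\|}+\epsilon\sqrt\gamma=O(\epsilon r).$$
With Lemma 2.6(b), this gives $\|\mu_w-\mu\|=O(\epsilon r)$. Since $\epsilon$ is small, the error is at most $\sqrt\epsilon\,r/2$.

By Lemma 2.6(a), the coordinatewise median of the data is within $r\sqrt d$ of $\mu$. Start from this center, and apply the lemma with $2^jr$ in place of $r$ for $j=\lceil\log_2\sqrt{d/\epsilon}\,\rceil,\dots,0$. Each weighted mean is a valid center for the next call. We arrange that all calls succeed with probability $1-\delta/2$. From now on, $c$, $U$ and $w$ refer to the last call.

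*Rounding.* Draw a circularly symmetric complex Gaussian $v$ with $\mathbb E\,vv^*=U$. By Markov's inequality, $\|v\|\le1/r$ with probability at least $2/3$. In that case Lemma 2.6(a) shows that every $i\in T=\mathrm{Disc}_k(v)$ has $|\langle Y_i,v\rangle|\le4+\sqrt\epsilon\le5$.

The variable $|\langle Y_i,v\rangle|^2$ is exponential with mean $\tau_i$. Hence $\Pr[|\langle Y_i,v\rangle|\le5]\le25w_i$, and
$$\Xi=\frac1n\sum_{i\in B}\frac{\mathbf 1\{|\langle Y_i,v\rangle|\le5\}}{w_i}$$
has expectation at most $25\epsilon$. With probability at least $1/2$, we have both $\|v\|\le1/r$ and $\Xi\le150\epsilon$. On this event, Cauchy–Schwarz gives
$$\Big\|\frac1n\sum_{i\in T\cap B}Z_i\Big\|\le\sqrt{\Xi\,\|M_B(U)\|}+\epsilon\sqrt\gamma=O(\epsilon r).$$
Lemma 2.6(b) handles $T\cap G$, so $\|\mu(T)-\mu\|=O(\epsilon r)$.

Finally, draw $\lceil\log_2(2/\delta)\rceil$ independent vectors $v$, and keep the one whose trimmed mean is closest to $\mu_w$. ∎

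### 5.2 Algorithm description

Let $K=2^{12}$, $J=\lceil\log_2(2d)\rceil$ and $\ell=\lceil C\log(nd/\delta)\rceil$.

**Algorithm 3 (GrowScore).**

1. Set $U=I/(6r^2d)$ and $\Lambda=15\gamma d$.
2. While $\Lambda\ge12K\gamma$, run the following epoch.
   - Set $U_0=U$, $A_0=I$ and $\eta=K\epsilon/(\Lambda J)$.
   - For $t=1,\dots,J$, draw a fresh standard Gaussian matrix $\Gamma\in\mathbb R^{d\times\ell}$, and set
   $$\widetilde Q_t=\frac{A_{t-1}\Gamma\Gamma^\top A_{t-1}^\top}{\|A_{t-1}\Gamma\|_F^2},\qquad U_t=U_{t-1}+\eta\widetilde Q_t,\qquad A_t=N(U_t)A_{t-1}.$$
   If the denominator vanishes, return $U_{t-1}$ instead.
   - Set $U=U_J$ and halve $\Lambda$.
3. Return $U$.

The products $A_t$ are kept implicitly, through their weight vectors. They take the place of the matrix exponentials in [DHL19], and the next lemma takes the place of the regret bound.

### 5.3 Correctness of GrowScore

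**Lemma 5.2.** *If $N_1\succeq\dots\succeq N_J\succeq0$, then $\|N_J\cdots N_1\|\ge\|N_J\|^J$.*

*Proof.* Assume $a=\|N_J\|>0$. Let $x_J$ be a top unit eigenvector of $N_J$, and put $x_{t-1}=N_tx_t$. Suppose that $x_t^\top N_tx_t\ge a\|x_t\|^2$, as holds for $t=J$.

The moments $m_j=x_t^\top N_t^jx_t$ satisfy $a\le m_1/m_0\le m_2/m_1\le m_3/m_2$ by Cauchy–Schwarz. Therefore $\|x_{t-1}\|\ge a\|x_t\|$. For $t>1$ we also have $x_{t-1}^\top N_{t-1}x_{t-1}\ge m_3\ge a\|x_{t-1}\|^2$, so the hypothesis passes to $t-1$. Induction gives $\|N_1\cdots N_Jx_J\|\ge a^J$, and transposing finishes the proof. ∎

*Proof of Lemma 5.1.* An epoch adds $K\epsilon/\Lambda$ to the trace. These increments form a geometric series with sum at most $2K\epsilon/(12K\gamma)=1/(6r^2)$. So the trace bound, and hence (5), hold throughout.

If a denominator vanishes, then almost surely $A_{t-1}=0$. Lemma 5.2 then gives $N(U_{t-1})=0$, and we are done. Otherwise let $Q_t=A_{t-1}A_{t-1}^\top/\|A_{t-1}\|_F^2$.

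We apply the Johnson–Lindenstrauss lemma and a union bound over all steps. With probability $1-\delta$, each map $\Gamma^\top/\sqrt\ell$ preserves, within a factor $1\pm\frac13$, the squared norms of the vectors $A_{t-1}^\top Y_i$ and of the rows of $A_{t-1}$. On this event,
$$Y_i^\top Q_tY_i\le2\,Y_i^\top\widetilde Q_tY_i\qquad\text{for all }i\text{ and }t.\tag{6}$$

We claim that $\|N(U)\|\le\Lambda$ whenever the loop condition is tested. At termination this gives $\|M_B(U)\|\le12K\gamma$. Initially $w_i\|Y_i\|^2\le6r^2d$, so (5) gives $\|N(U)\|\le6\gamma d+9\gamma\le\Lambda$.

Consider an epoch that starts with $\|N(U_0)\|\le\Lambda$. Write $N_t=N(U_t)$ and $\Phi(U)=\frac1n\sum_B\rho(\tau_i)$. For $s,h\ge0$,
$$\rho(s+h)-\rho(s)\le2\sqrt{\rho'(s)h}.$$
Indeed, the left side equals $\log(1+h/s)$ when $s\ge1$, and is at most $\rho(h)\le2\sqrt h$ when $s\le1$. Concavity of $\rho$, this inequality and Cauchy–Schwarz give
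$$\eta\sum_{t=1}^J\langle M_B(U_t),\widetilde Q_t\rangle\le\Phi(U_J)-\Phi(U_0)\le2\sqrt{\epsilon\,\langle M_B(U_0),U_J-U_0\rangle}\le2\epsilon\sqrt K.$$
Divide by $\eta J=K\epsilon/\Lambda$, and use (5) and (6):
$$\frac1J\sum_{t=1}^J\langle N_t,Q_t\rangle\le\frac{4\Lambda}{\sqrt K}+9\gamma\le\frac\Lambda8.$$
Since $0\preceq N_t\preceq\Lambda I$, we have $\|A_t\|_F^2/\|A_{t-1}\|_F^2=\langle N_t^2,Q_t\rangle\le\Lambda\langle N_t,Q_t\rangle$. Lemma 5.2 and the AM–GM inequality now yield
$$\|N_J\|^{2J}\le\|A_J\|_F^2\le d\,(\Lambda^2/8)^J\le(\Lambda/2)^{2J}.$$
This proves the claim.

There are $O(\log d)$ epochs of $J$ steps. A step multiplies $\ell$ vectors by at most $J$ matrices, at cost $O(nd)$ per product. It then updates the $\tau_i$ in time $O(nd\ell)$ and adds $\ell$ columns to $V$. This gives the running time and the form of the output. ∎

## 6 Robust mean estimation: putting it all together

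Let $Z_i^\circ$ denote the centered samples before corruption, and let $\psi_t$ clip a real number to $[-t,t]$. The next two lemmas are proved in Appendix B. Statements of this kind are known [LM21, DHL19, ORT26].

**Lemma 6.1.** *Let $0<\beta<1$, $0<x\le\beta n/C$ and*
$$t\ge C\Big(\inf_{p\ge2}\nu_p\beta^{-1/p}+\frac1\beta\sqrt{\frac{\operatorname{tr}\Sigma+\|\Sigma\|x}n}\Big).$$
*With probability at least $1-3e^{-x}$, for all real $u$ with $\|u\|\le1$, the numbers $y_i=\langle Z_i^\circ,u\rangle$ satisfy*
$$\#\{i:|y_i|>t\}\le\frac{\beta n}2,\qquad\Big|\frac1n\sum_i\psi_t(y_i)\Big|\le\frac{\beta t}4,\qquad\frac1n\sum_i\min\{y_i^2,t^2\}\le\|\Sigma\|+\frac{\beta t^2}4.$$

**Lemma 6.2.** *In either setting of Theorem 1.3, with probability at least $0.999$ the data are $(\epsilon',r)$-good, where $\epsilon'=\lceil3\epsilon n\rceil/n$ and $r=C\cdot\mathrm{err}/\epsilon$.*

### 6.1 Proof of Theorem 1.2

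Apply Lemma 6.1 with $\beta=k/n\ge4\epsilon$, $x=\log(3/\delta)$ and the smallest permitted $t$. Fix a unit vector $u$. After corruption, at most $k$ indices have $|\langle Z_i,u\rangle|>t$, so none of them lies in $\mathrm{Slab}_k(u)$. Hence $W\le2t$, and
$$\Big|\sum_{i\in\mathrm{Slab}_k(u)}\langle Z_i,u\rangle\Big|=\Big|\sum_{i\in\mathrm{Slab}_k(u)}\psi_t(\langle Z_i,u\rangle)\Big|\le\frac{kt}4+2\epsilon nt+2kt\le3kt.$$
Thus $|\langle\mu(\mathrm{Slab}_k(u))-\mu,u\rangle|\le4\beta t$ for every unit $u$. The vector $v$ of Theorem 2.4(a) therefore satisfies $\|\mu(\mathrm{Slab}_k(v))-\mu\|\le26\beta t$.

It remains to bound the term $\inf_p\nu_p\beta^{1-1/p}$ in $\beta t$. If $\epsilon\ge x/n$, then $\beta=O(\epsilon)$. Otherwise $\beta=O(x/n)$, and $p=2$ gives $O(\sqrt{\|\Sigma\|x/n})$. ∎

### 6.2 Proof of Theorem 1.3

Condition on the event of Lemma 6.2, and use $\epsilon'$ and $r$ to define $k$, $F$ and the algorithms. Then $\epsilon'r=O(\mathrm{err})$ and $\gamma=O(\mathrm{err}^2/\epsilon)$.

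Part 1 is Theorem 2.2, and part 3 is Theorem 2.5 with $\delta=0.001$. Part 2 is Theorem 2.4(b), with the estimate from part 3 as the point $c$. By Markov's inequality, each random walk finishes within $1000$ times its expected iteration bound with probability at least $0.999$. ∎

## References

- [Bal01] K. Ball. The complex plank problem. *Bull. London Math. Soc.* 33, 2001.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [CDG19] Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA 2019.
- [CDGS20] Y. Cheng, I. Diakonikolas, R. Ge, M. Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. arXiv:2005.01378.
- [DHL19] Y. Dong, S. B. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. arXiv:1906.11366.
- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
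- [DKP20] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS 2020.
- [DKPP22] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399.
- [DL22] J. Depersin, G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.* 50, 2022.
- [FT74] J. Friedman, J. Tukey. A projection pursuit algorithm for exploratory data analysis. *IEEE Trans. Comput.* C-23, 1974.
- [HL19] S. B. Hopkins, J. Li. How hard is robust mean estimation? COLT 2019.
- [LM21] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49, 2021.
- [LRV16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
- [Mau74] B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
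- [MMMO17] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT 2017.
- [OM21a] O. Ortega-Moreno. An optimal plank theorem. *Proc. Amer. Math. Soc.* 149, 2021.
- [OM21b] O. Ortega-Moreno. The complex plank problem, revisited. arXiv:2111.03961.
- [OR23] R. I. Oliveira, L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.
- [ORT26] R. I. Oliveira, Z. F. Rico, P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.
- [Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- [Zha21] Y. Zhao. Exploring a planet, revisited. arXiv:2110.04376.
- [ZJS20] B. Zhu, J. Jiao, J. Steinhardt. Robust estimation via generalized quasi-gradients. arXiv:2005.14073.

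## A Omitted proofs from Section 2

*Proof of Lemma 2.6.* (a) Apply (G3) to the real and imaginary parts of $v$. It shows that fewer than $\epsilon n$ inliers have $|\langle Z_i,v\rangle|>r\|v\|$, which gives the first claim.

The coordinatewise median $m$ of the points $\langle Z_i,v\rangle$ then has $|m|\le\sqrt2\,r\|v\|$. At least $n-k$ points lie within $(1+\sqrt2)r\|v\|$ of $m$, so all retained points do. The other claims follow from the triangle inequality.

(b) The vector $((1-w_i)/4)_{i\in G}$ is a convex combination of indicators of sets $A$ of size at most $\epsilon n$. Each such set satisfies (G3), and hence also $\|\frac1n\sum_AZ_i\|\le\sqrt{\epsilon\gamma}=\epsilon r$. Subtracting these bounds from (G1) and (G2) gives the claim.

(c) Let $b=\|\mu(T)-\mu\|$. Then $\frac1n\sum_TZ_iZ_i^\top\preceq(1+O(\gamma)+b^2)I$. By part (b), it follows that $\frac1n\sum_{T\cap B}Z_iZ_i^\top\preceq(O(\gamma)+b^2)I$. Cauchy–Schwarz and part (b) give
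$$(1-2\epsilon)b\le5\epsilon r+\sqrt{\epsilon(O(\gamma)+b^2)}\le O(\epsilon r)+\sqrt\epsilon\,b.$$
Hence $b=O(\epsilon r)$. ∎

## B Omitted proofs from Section 6

*Proof of Lemma 6.1.* We use a standard consequence of symmetrization, contraction and Bousquet's inequality [BLM13, Chapters 11–12]. If $f:\mathbb R\to[-t,t]$ is $1$-Lipschitz and $f(0)=0$, then with probability at least $1-e^{-x}$,
$$\sup_{\|u\|\le1}\Big|\frac1n\sum_if(y_i)-\mathbb Ef(y_1)\Big|=O\Big(\sqrt{\frac{\operatorname{tr}\Sigma+\|\Sigma\|x}n}+\frac{tx}n\Big).$$
Our hypotheses make the right side at most $\beta t/8$. For a nearly optimal $p$, they also give
$$\mathbb E(|y_1|-t/2)_+\le\nu_p^p(t/2)^{1-p}\le\beta t/8.$$
Each claim now follows from one choice of $f$.

- For the first, take $f(y)=\min\{(|y|-t/2)_+,t/2\}$, which equals $t/2$ when $|y|>t$.
- For the second, take $f=\psi_t$ and use $|\mathbb E\psi_t(y_1)|\le\mathbb E(|y_1|-t)_+$.
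- For the third, take $f(y)=\min\{y^2,t^2\}/(2t)$. ∎

*Proof of Lemma 6.2.*

*Bounded covariance.* Apply Lemma 6.1 with $\beta=\epsilon$, $x=10$ and $t=r/2$. The constant in $r$ is large enough that $\epsilon t^2\ge4$. Splitting into real and imaginary parts gives
$$\sum_i\min\{|\langle Z_i^\circ,u\rangle|^2,t^2\}\le\epsilon t^2n\qquad\text{for every unit }u\in\mathbb C^d.$$

Let $v$ be a maximizer in Lemma 3.2 for the vectors $Z_i^\circ$, with $L=2\epsilon t^2n$. If $\|v\|\ge1/t$, dividing the identity in that lemma by $\|v\|^2$ would give $L\le\epsilon t^2n$. So $\|v\|<1/t$, and at most $L\|v\|^2\le2\epsilon n$ samples have $|\langle Z_i^\circ,v\rangle|\ge1$.

Let $B$ consist of these samples and the corrupted ones. Then $|B|\le3\epsilon n$ and $\|\frac1n\sum_GZ_iZ_i^\top\|\le2\epsilon t^2$. Since $\epsilon'r^2\ge\max\{1,2\epsilon t^2\}$, conditions (G2) and (G3) hold. For (G1), the inequality $|y-\psi_t(y)|\le y^2/(4t)$ gives
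$$\Big\|\frac1n\sum_GZ_i\Big\|\le\frac{\epsilon t}4+3\epsilon t+\frac{\epsilon t}2\le\epsilon'r.$$

*Isotropic sub-Gaussian.* We use the standard bounds in [DHL19, Section 4 and Appendix C]. With probability at least $0.999$, simultaneously for all $A$ with $|A|\le\epsilon'n$,
$$\Big\|\frac1n\sum_iZ_i^\circ\Big\|=O\Big(\sqrt{\tfrac dn}\Big),\qquad\Big\|\frac1n\sum_iZ_i^\circ Z_i^{\circ\top}-I\Big\|=O\Big(\sqrt{\tfrac dn}+\tfrac dn\Big),$$
$$\Big\|\frac1n\sum_{i\in A}Z_i^\circ Z_i^{\circ\top}\Big\|=O\Big(\epsilon\log\tfrac1\epsilon+\tfrac dn\Big).$$
Since $\mathrm{err}^2/\epsilon\ge\epsilon\log(1/\epsilon)+d/(\epsilon n)\ge\sqrt{d/n}$, both matrix bounds are $O(\mathrm{err}^2/\epsilon)$.

Let $G$ be the uncorrupted indices. Removing the others changes the second-moment sum by $O(\mathrm{err}^2/\epsilon)$. By Cauchy–Schwarz, it changes the first-moment sum by $O(\mathrm{err})$. This proves (G1)–(G3). ∎
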